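# Distribution-free rates of the random projection method for stochastic split feasibility problems with a Slater point

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the mini-batch random projection method for split feasibility problems in $\mathbb R^n$ with arbitrarily many closed convex sets. We assume Slater's condition, but allow arbitrary sampling distributions, so linear regularity may fail. Let $\kappa\ge1$ bound the initial distance to the Slater point in units of the Slater radius, and let $d=\min\{n,\lfloor\kappa^2\rfloor\}$. For admissible step sizes bounded away from zero, we prove that the $k$-th iterate violates a random constraint by more than $\delta$ with probability $O(\log^d(1/\delta)/k)$, up to a power of $\log k$. Hence, at any fixed confidence level, its distance to the points satisfying all but a fixed fraction of the constraints is at most $\exp(-k^{1/d-o(1)})$. For under-relaxed steps and $\kappa^2>d$, the exponent $1/d$ is optimal, even for a single countable collection of half-spaces.

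## 1 Introduction

Let $A$ be a nonzero $m\times n$ matrix, and let $\{C_\omega\}_{\omega\in\mathcal I}$ and $\{Q_\theta\}_{\theta\in\mathcal J}$ be possibly infinite collections of closed convex subsets of $\mathbb R^n$ and $\mathbb R^m$. The stochastic split feasibility problem is

$$\text{Find } x\in\bigcap_{\omega\in\mathcal I}C_\omega\ \text{ with }\ Ax\in\bigcap_{\theta\in\mathcal J}Q_\theta. \tag{SSF}$$

It extends the multiple-sets problem of Censor et al. [4]. Yen [14] proposed to solve it by mini-batch stochastic gradient steps on the mean squared residual $\mathcal F$. That paper proves almost sure convergence, an $O(1/k)$ bound on $\mathbf E\mathcal F$ at the averaged iterate, and a linear rate under the linear regularity condition $\operatorname{dist}^2(x,S)\le c\,\mathcal F(x)$, where $S$ is the solution set. The same condition underlies the linear rates in [6, 9, 10].

For finitely many sets, an interior point already gives linear convergence of projection methods [2, 5]. For infinitely many sets it does not. Linear regularity then depends on the sampling distribution, and it fails even for the discs tested in [14] (Example 4.1). We ask what remains of the classical theorem when the collections are infinite and the distribution is arbitrary.

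The distance to $S$ has no distribution-free rate, and $\mathbf E\mathcal F(x_k)$ can be of order $1/k$ (Remark 2.1). We therefore ask, as Renegar and Zhou [12] do, that most constraints hold to high accuracy. Let $V_\delta(x)$ be the probability that a random constraint is violated at $x$ by more than $\delta$.

The distribution-free bounds that we know for this method are polynomial in $1/\delta$. Estimates of $\mathbf E\mathcal F$, including the last-iterate estimates of [1, 13], give at best $O(1/(k\delta^2))$ by Markov's inequality. The improved bounds in [12] need a growth condition. Small violation probabilities can also be obtained by changing the method. One can solve a program containing all sampled constraints [3], or overshoot each violated set by an additive margin [8, 11].

We show that the unmodified method has polylogarithmic dependence on $1/\delta$. Suppose there is a Slater ball of radius $r$ centered within distance $\kappa r$ of $x_0$, and put

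$$D=\lfloor\kappa^2\rfloor,\qquad d=\min\{n,D\}.$$

For step sizes in a range that contains the constant step sizes of [14], Theorem 3.4 gives

$$\mathbf E V_\delta(x_k)\le K\,\frac{(1+\log(r/\delta))^{d}\,(1+\log k)^{D-1}}{k}\qquad(0<\delta\le r).$$

The constant $K$ does not depend on the sets, the distributions or the dimension. Thus every quantile of the residual is at most $\exp(-k^{1/d-o(1)})$. Theorem 4.4 shows that $d$ is the exact exponent when the steps are under-relaxed and $\kappa^2>d$.

The proof has a probabilistic part and a geometric part. Every long time window contains an iterate that nearly satisfies most future constraints, relative to the distance travelled afterwards. Between rare exceptional samples, the method can hardly move away from that iterate. Repeating this argument in nested windows produces a chain of such iterates, and the Slater ball and the dimension limit the length of the chain.

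Section 2 fixes the setting. Section 3 contains the upper bounds, and Section 4 contains examples and the lower bounds.

## 2 Problem formulation

Let $\xi=(\omega,\theta)$ have law $\mathcal P\otimes\mathcal Q$, where $\mathcal P$ and $\mathcal Q$ are arbitrary distributions on $\mathcal I$ and $\mathcal J$. The projections $P_{C_\omega}$ and $P_{Q_\theta}$ are assumed measurable in the index. For $\beta>0$, set

$$F(x,\xi)=\tfrac12\left[\operatorname{dist}^2(x,C_\omega)+\beta\operatorname{dist}^2(Ax,Q_\theta)\right],\qquad \mathcal F(x)=\mathbf EF(x,\xi),\qquad L=1+\beta\|A\|^2.$$

We write $B(z,r)$ for the closed ball and make the following assumption throughout.

**Slater condition.** There are $z\in\mathbb R^n$ and $r>0$ such that, for all $\omega$ and $\theta$,

$$B(z,r)\subset C_\omega,\qquad B(Az,r\|A\|)\subset Q_\theta. \tag{1}$$

Define the residual, the violation probability and the chance-constrained solution set by

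$$\rho(x,\xi)=\max\left\{\operatorname{dist}(x,C_\omega),\ \frac{\operatorname{dist}(Ax,Q_\theta)}{\|A\|}\right\},$$

$$V_\delta(x)=\mathbf P\{\rho(x,\xi)>\delta\},\qquad S_\varepsilon=\{x: V_0(x)\le\varepsilon\}.$$

**Remark 2.1.** Take $n=m=1$, $Q_\theta=\mathbb R$, $C_\omega=(-\infty,\omega]$ for $\omega\in(0,1]$, and $x_0=1$. Then (1) holds and $S=(-\infty,0]$. With step sizes at most $1$, the iterate never falls below the smallest sampled $\omega$. Hence $\operatorname{dist}(x_k,S)$ can tend to zero arbitrarily slowly. If $\omega=1/2$ has probability of order $1/k$ and $\omega=1$ otherwise, then $\mathbf E\mathcal F(x_k)$ has order $1/k$.

**Lemma 2.2.** *Let $\delta>0$ and $\|x-z\|\le\kappa r$. If $V_\delta(x)\le\varepsilon$, then $\operatorname{dist}(x,S_\varepsilon)\le\kappa\delta$. If $V_\delta(x)>\varepsilon$, then $\operatorname{dist}(x,S_\varepsilon)\ge\delta$.*

*Proof.* Let $\hat x=(rx+\delta z)/(r+\delta)$, so that $\|\hat x-x\|\le\kappa\delta$. If $x=c+h$ with $c\in C_\omega$ and $\|h\|\le\delta$, then $\hat x$ is a convex combination of $c$ and $z+rh/\delta$. Thus $\hat x\in C_\omega$. The same argument applies to $A\hat x$ and $Q_\theta$, so $V_0(\hat x)\le V_\delta(x)$.

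For the second claim, $\rho(\cdot,\xi)$ is $1$-Lipschitz. Therefore $V_0(x')\ge V_\delta(x)$ whenever $\|x'-x\|\le\delta$. □

The next lemma is a form of the classical Fejér estimates [2, 5].

**Lemma 2.3.** *Let $0<\alpha\le2/L$, $x^+=x-\alpha\nabla_xF(x,\xi)$, and*

$$e=\operatorname{dist}(x,C_\omega)+\beta\|A\|\operatorname{dist}(Ax,Q_\theta).$$

*Then $\|x^+-x\|\le\alpha e$ and, for every $y$,*

$$\|x^+-y\|^2\le\|x-y\|^2+2\alpha e\,\rho(y,\xi),\qquad \|x^+-z\|^2\le\|x-z\|^2-2\alpha e\,r.$$

*Proof.* Put $u=x-P_{C_\omega}x$, $w=Ax-P_{Q_\theta}Ax$ and $F=F(x,\xi)$. The gradient is $g=u+\beta A^Tw$. By Cauchy–Schwarz, $\|g\|^2\le e^2\le2LF$, so $\alpha^2\|g\|^2\le4\alpha F$.

For $c\in C_\omega$ we have $\langle u,x-c\rangle\ge\|u\|^2$. Taking $c=P_{C_\omega}y$, and $c=z+ru/\|u\|$ when $u\ne0$, gives

$$\langle u,x-y\rangle\ge\|u\|^2-\|u\|\operatorname{dist}(y,C_\omega),\qquad \langle u,x-z\rangle\ge\|u\|^2+r\|u\|.$$

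Adding $\beta$ times the corresponding inequalities for $w$ yields

$$\langle g,x-y\rangle\ge2F-e\rho(y,\xi),\qquad \langle g,x-z\rangle\ge2F+er.$$

Expanding the squares proves the lemma. □

## 3 Algorithm and its convergence analysis

**Algorithm** (Yen [14]). Choose $x_0$, a mini-batch size $N\ge1$ and deterministic step sizes $\alpha_k$. At iteration $k$, draw independent copies $\xi_k^1,\dots,\xi_k^N$ of $\xi$ and set

$$x_k=x_{k-1}-\frac{\alpha_k}N\sum_{i=1}^N\nabla_xF(x_{k-1},\xi_k^i).$$

In this section we assume

$$0<\underline\alpha\le\alpha_k\le2/L,\qquad \|x_0-z\|\le\kappa r,\qquad \kappa\ge1, \tag{2}$$

and put $a=\underline\alpha\min\{1,\beta\|A\|^2\}/N\in(0,1]$.

Let $\mathcal X_k$ be the $\sigma$-algebra generated by the first $k$ batches. Time intervals consist of integers. Define

$$\rho_k(y)=\max_{i\le N}\rho(y,\xi_k^i),$$

$$\lambda_k=\frac{\alpha_k}N\sum_{i=1}^N\left[\operatorname{dist}(x_{k-1},C_{\omega_k^i})+\beta\|A\|\operatorname{dist}(Ax_{k-1},Q_{\theta_k^i})\right],\qquad \Lambda(s,t)=\sum_{s<k\le t}\lambda_k.$$

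The quantity $\Lambda(s,t)$ plays the role of the length of the path between times $s$ and $t$.

**Lemma 3.1.** *For all $k\ge1$, $y\in\mathbb R^n$ and $s\le t$,*

$$\lambda_k\ge a\rho_k(x_{k-1}), \tag{3}$$

$$\|x_k-y\|^2\le\|x_{k-1}-y\|^2+2\rho_k(y)\lambda_k, \tag{4}$$

$$\|x_k-z\|^2\le\|x_{k-1}-z\|^2-2r\lambda_k, \tag{5}$$

$$\|x_t-x_s\|\le\Lambda(s,t)\le\kappa\|x_t-x_s\|,\qquad \Lambda(0,t)\le\kappa^2r/2. \tag{6}$$

*Proof.* Inequality (3) follows from the definitions. Averaging Lemma 2.3 over the batch and using convexity gives (4), (5) and $\|x_k-x_{k-1}\|\le\lambda_k$. By (5), all iterates lie in $B(z,\kappa r)$, and

$$2r\Lambda(s,t)\le\|x_s-z\|^2-\|x_t-z\|^2\le\min\{\kappa^2r^2,\ 2\kappa r\|x_t-x_s\|\}.\qquad\square$$

We begin with the geometric part, which holds on every sample path. Fix a horizon $T$ and a number

$$0<\sigma\le\frac1{8\kappa^2}.$$

For $\tau\le t\le T$, say that $\tau$ is *settled after* $t$ if

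$$\rho_s(x_\tau)\le\sigma\Lambda(\tau,T)\qquad\text{for all }s\in(t,T].$$

A *chain* is a sequence $\tau_1<\dots<\tau_J<T$ such that $\Lambda(\tau_J,T)>0$ and $\tau_j$ is settled after $\tau_{j+1}$ for each $j<J$. Every nonempty subsequence of a chain is a chain.

**Lemma 3.2.**

*(i) If $\tau$ is settled after $t$, then $\Lambda(\tau,T)\le2\kappa\Lambda(\tau,t)$.*

*(ii) Every chain has $J\le D$, provided that*

$$\sum_{i=0}^{D}(1-2\kappa\sigma)^{2i}>\kappa^2. \tag{7}$$

*(iii) If a chain satisfies $\Lambda(\tau_1,T)\le r$ and $\Lambda(\tau_{j+1},T)\le\sigma\Lambda(\tau_j,T)$ for all $j<J$, then $J\le n$.*

Since $D+1>\kappa^2$, condition (7) holds for all sufficiently small $\sigma$.

*Proof.* (i) Sum (4) over $(t,T]$ with $y=x_\tau$, and use (6):

$$\Lambda(\tau,T)^2\le\kappa^2\|x_T-x_\tau\|^2\le\kappa^2\Lambda(\tau,t)^2+2\kappa^2\sigma\Lambda(\tau,T)^2.$$

The claim follows because $2\kappa^2\sigma\le1/4$.

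(ii) Write $y_j=x_{\tau_j}$ and, for $j<J$, $l_j=\Lambda(\tau_j,\tau_{j+1})$. By (i), $l_j>0$ and

$$\rho_s(y_j)\le2\kappa\sigma l_j\qquad(\tau_{j+1}<s\le T). \tag{8}$$

We construct points $z_j$ and radii $r_j>0$ such that

$$\|x_s-z_j\|^2\le\|x_{s-1}-z_j\|^2-2r_j\lambda_s\qquad(\tau_j<s\le T), \tag{9}$$

and such that $h_j=\|y_j-z_j\|^2/r_j^2$ satisfies

$$(1-2\kappa\sigma)^2h_{j+1}\le h_j-1. \tag{10}$$

Start with $(z_1,r_1)=(z,r)$, so $h_1\le\kappa^2$. Given $(z_j,r_j)$, summing (9) gives

$$\|y_{j+1}-z_j\|^2\le h_jr_j^2-2r_jl_j.$$

If $l_j\ge r_j$, keep the same center and radius. Then $h_{j+1}\le h_j-2$, which implies (10).

Otherwise put

$$\mu=l_j/r_j,\qquad z_{j+1}=(1-\mu)y_j+\mu z_j,\qquad r_{j+1}=(1-2\kappa\sigma)l_j.$$

For every $x$,

$$\|x-z_{j+1}\|^2=(1-\mu)\|x-y_j\|^2+\mu\|x-z_j\|^2-\mu(1-\mu)h_jr_j^2.$$

By (4), (8) and (9), at each step $s\in(\tau_{j+1},T]$ this expression decreases by at least $2\lambda_s(\mu r_j-2\kappa\sigma l_j)=2r_{j+1}\lambda_s$. This proves (9) for $j+1$. At $x=y_{j+1}$, the expression is at most

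$$l_j^2+\mu^2h_jr_j^2-2\mu r_jl_j=(h_j-1)l_j^2,$$

which proves (10).

Finally, (9) and (6) give

$$2r_J\Lambda(\tau_J,T)\le\|y_J-z_J\|^2-\|x_T-z_J\|^2\le2\|y_J-z_J\|\,\Lambda(\tau_J,T).$$

Thus $h_J\ge1$. By (10), $\kappa^2\ge h_1\ge\sum_{i<J}(1-2\kappa\sigma)^{2i}$, and (7) forces $J\le D$.

(iii) Put $\Lambda_j=\Lambda(\tau_j,T)$ and $u_j=(y_j-x_T)/\Lambda_j$, so $\|u_j\|\le1$. For $i<j$, sum (4) over $(\tau_j,T]$ with $y=y_i$:

$$\|\Lambda_iu_i\|^2\le\|\Lambda_iu_i-\Lambda_ju_j\|^2+2\sigma\Lambda_i\Lambda_j.$$

Hence

$$\langle u_i,u_j\rangle\le\frac{\Lambda_j}{2\Lambda_i}+\sigma\le\frac32\sigma.$$

Summing (5) over $(\tau_j,T]$ gives $\langle x_T-z,u_j\rangle\ge r-\Lambda_j/2\ge r/2$. Since $\|x_T-z\|\le\kappa r$, it follows that

$$\Big\|\sum_j c_ju_j\Big\|\ge\frac1{2\kappa}\sum_j c_j\qquad\text{whenever all }c_j\ge0.$$

We now use a quantitative form of the standard argument that pairwise obtuse vectors in an open half-space are linearly independent [7, §10.1]. Write a linear relation as

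$$p=\sum_{j\in I}c_ju_j=\sum_{j\notin I}c_ju_j,\qquad c_j\ge0,$$

and let $c'$ and $c''$ be the two sums of coefficients. Then

$$\frac{\max\{c',c''\}^2}{4\kappa^2}\le\|p\|^2\le\frac32\sigma c'c''\le\frac{3c'c''}{16\kappa^2}.$$

So $c'=c''=0$. The vectors $u_j$ are linearly independent, and $J\le n$. □

We turn to the probabilistic part. Let $G(y,v)=\mathbf P\{\rho_1(y)>v\}$. Take deterministic times $s<t$ and an $\mathcal X_s$-measurable number $b\ge0$, called the *floor*. The *reference time* $\tau$ of the window $[s,t)$ is the smallest minimizer of

$$i\longmapsto G\big(x_i,\ \sigma(\Lambda(i,t)+b)\big),\qquad s\le i<t.$$

Its *threshold* is $v=\sigma(\Lambda(\tau,t)+b)$. Both $\tau$ and $v$ are $\mathcal X_t$-measurable. A time $t'>t$ is *exceptional* for this window if $\rho_{t'}(x_\tau)>v$.

**Proposition 3.3.** *For $H>0$, let $\nu(H)=1+\log(1+H)/(a\sigma)$. For every deterministic $t'>t$,*

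$$\mathbf P\big\{b>0,\ \Lambda(s,t)\le Hb,\ t'\text{ is exceptional}\ \big|\ \mathcal X_s\big\}\le\frac{\nu(H)}{t-s+1}.$$

*Proof.* We work conditionally on $\mathcal X_s$. Let $\mathcal G=\{b>0,\ \Lambda(s,t)\le Hb\}$ and $\pi=G(x_\tau,v)$. Batch $t'$ is independent of $\mathcal X_t$, so the probability in question equals $\mathbf E[\pi\mathbf 1_{\mathcal G}]$.

Fix $p\in(0,1)$. Call $i\in(s,t]$ a *success* if

$$G(x_{i-1},\rho_i(x_{i-1}))\le p.$$

A real random variable $Y$ with tail function $g(v)=\mathbf P\{Y>v\}$ satisfies $\mathbf P\{g(Y)\le p\}\ge p$. Thus each $i$ is a success with probability at least $p$ given $\mathcal X_{i-1}$. The number of successes therefore stochastically dominates $\operatorname{Bin}(t-s,p)$.

Suppose that $\mathcal G$ holds and $\pi>p$. Put $Z_i=\Lambda(i,t)+b$. By the choice of $\tau$, we have $G(x_{i-1},\sigma Z_{i-1})>p$ for every $i\in(s,t]$. At a success, monotonicity of $G$ then forces $\rho_i(x_{i-1})>\sigma Z_{i-1}$. By (3),

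$$Z_i=Z_{i-1}-\lambda_i\le(1-a\sigma)Z_{i-1}.$$

The sequence $Z_i$ is nonincreasing, with $Z_s\le(1+H)b$ and $Z_t=b$. Hence there are at most $\nu(H)-1$ successes. Consequently,

$$\mathbf E[\pi\mathbf 1_{\mathcal G}]=\int_0^1\mathbf P(\mathcal G,\ \pi>p)\,dp\le\int_0^1\mathbf P\{\operatorname{Bin}(t-s,p)\le\nu(H)-1\}\,dp.$$

Each binomial point probability integrates to $1/(t-s+1)$, which proves the claim. □

We can now prove the main result.

**Theorem 3.4.** *Assume (1) and (2), and let $D=\lfloor\kappa^2\rfloor$ and $d=\min\{n,D\}$. There is a constant $K$, depending only on $\kappa$ and $a$, such that for all $k\ge1$ and $0<\delta\le r$,*

$$\mathbf EV_\delta(x_k)\le K\,\frac{(1+\log(r/\delta))^d\,(1+\log k)^{D-1}}k.$$

*Proof.* Take $K\ge1$, which covers $k=1$. Let $T=k+1\ge3$, and fix $\sigma\le1/(8\kappa^2)$, depending only on $\kappa$, so that (7) holds. By (3),

$$\mathbf EV_\delta(x_k)\le\mathbf P(\mathcal E),\qquad \mathcal E=\{\lambda_T>a\delta\}.$$

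Put $H_{\rm c}=2\kappa/\sigma$ and $H_{\rm f}=\kappa^2r/(2a\delta)$.

*Step 1: a chain on each path in $\mathcal E$.* We construct times $t_j$ and numbers $b_j$ satisfying

$$b_j>0,\qquad \Lambda(t_j,T)\le H_{\rm c}b_j. \tag{11}$$

Start with $t_0=0$ and $b_0=r$. Then (11) follows from (6).

If $T-t_{j-1}\le2$, stop. Otherwise put $w_j=\lfloor(T-t_{j-1})/3\rfloor$ and carry out stage $j$, which has one of two types.

- The stage is *coarse* if $\Lambda(t_{j-1}+w_j,T)>b_{j-1}$. Set $e_j=t_{j-1}+w_j$ and use the floor $b_{j-1}$.
- Otherwise the stage is *fine*. Set $e_j=t_{j-1}+2w_j$ and use the floor $a\delta$.

Let $\tau_j$ be the reference time of the window $[e_j-w_j,e_j)$ with this floor. Let $t_j$ be the last exceptional time in $(e_j,T]$, or $t_j=e_j$ if there is none. Set $b_j=\sigma\Lambda(\tau_j,t_j)$.

In both cases the floor is at most $\Lambda(e_j,T)$. For a fine stage, this follows from $e_j<T$ and $\lambda_T>a\delta$. The threshold is therefore at most $\sigma\Lambda(\tau_j,T)$, so $\tau_j$ is settled after $t_j$. Lemma 3.2(i) gives (11).

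The construction ends after some number $J\ge1$ of stages, with $T-t_J\le2$. Since $\tau_j<t_j\le\tau_{j+1}$, the reference times form a chain. By Lemma 3.2(ii), $J\le D$.

If stage $j$ is fine, then $\tau_j\ge t_{j-1}+w_j$, and so $\Lambda(\tau_j,T)\le b_{j-1}$. By (6), $b_{j-1}\le r$. For $j\ge2$, we also have $b_{j-1}\le\sigma\Lambda(\tau_{j-1},T)$. The reference times of the fine stages thus satisfy Lemma 3.2(iii). Hence **at most $d$ stages are fine**.

*Step 2: the probability of a pattern.* A *pattern* records $J$, the types of the stages, and $t_1,\dots,t_J$. Fix a pattern. Then $w_j$ and $e_j$ are deterministic.

Define $\tau_j$ and $b_j$ on the whole probability space by the formulas in Step 1, using the prescribed types and times. With this definition, $b_j$ is $\mathcal X_{t_j}$-measurable. Let $H_j$ be $H_{\rm c}$ or $H_{\rm f}$ according to the type, and let $\nu_j=\nu(H_j)$.

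If $t_j=e_j$, let $\mathcal E_j$ be the whole space. Otherwise let $\mathcal E_j$ be the event in Proposition 3.3 for the $j$-th window and floor, with $H=H_j$ and $t'=t_j$. In either case $\mathcal E_j\in\mathcal X_{t_j}$. By (11) and (6), every path in $\mathcal E$ that produces this pattern belongs to $\bigcap_j\mathcal E_j$.

Write $U_j=\max\{1,T-t_j\}$. If $t_j=e_j$, then $3U_j\ge U_{j-1}$. If $t_j>e_j$, Proposition 3.3 bounds $\mathbf P(\mathcal E_j\mid\mathcal X_{t_{j-1}})$ by $\nu_j/(w_j+1)\le3\nu_j/U_{j-1}$. In both cases,

$$\mathbf P(\mathcal E_j\mid\mathcal X_{t_{j-1}})\le\frac{3U_j}{U_{j-1}}\,\phi_j,\qquad 
\phi_j=\begin{cases}1,&t_j=e_j,\\ \nu_j/U_j,&t_j>e_j.\end{cases}$$

Since $U_0=T$ and $U_J\le2$, the pattern occurs with probability at most

$$\frac{2\cdot3^J}{T}\prod_{j=1}^J\phi_j.$$

*Step 3: summation over patterns.* Fix $J$ and the types, and sum successively over $t_J,t_{J-1},\dots,t_1$. Since $t_J\ge T-2$, the sum of $\phi_J$ is at most $4\nu_J$. For $j<J$, the sum of $\phi_j$ is at most

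$$1+\nu_j(2+\log T)\le\nu_j(3+\log T).$$

There are at most $2^J$ sequences of types, and only those with at most $d$ fine stages occur. Therefore

$$\mathbf P(\mathcal E)\le\frac{8D\,6^D}{T}\,(3+\log T)^{D-1}\,\nu(H_{\rm c})^D\,\nu(H_{\rm f})^d.$$

Here $\nu(H_{\rm c})$ depends only on $\kappa$ and $a$. Also $\nu(H_{\rm f})\le K_1(1+\log(r/\delta))$, with $K_1$ depending only on $\kappa$ and $a$. □

**Corollary 3.5.** *Assume (1) and (2), and let $\varepsilon,\eta\in(0,1)$. For each $k\ge1$, with probability at least $1-\eta$,*

$$\operatorname{dist}(x_k,S_\varepsilon)\le\kappa r\exp\left(1-\left(\frac{\varepsilon\eta k}{K(1+\log k)^{D-1}}\right)^{1/d}\right).$$

*Proof.* Write the right side as $\kappa\delta$. If $\delta>r$, the bound holds because $z\in S_\varepsilon$. Otherwise Theorem 3.4 gives $\mathbf EV_\delta(x_k)\le\varepsilon\eta$. Apply Markov's inequality and Lemma 2.2. □

Our constant $K$ and the power of $\log k$ grow quickly with $\kappa$. For the total number of violations, the dependence on $\kappa$ is polynomial in every fixed dimension.

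**Proposition 3.6.** *Assume (1) and (2). There is an absolute constant $K_0$ such that, for $k\ge1$ and $0<\delta\le r$,*

$$\mathbf E\,\#\{1\le s\le k:\rho_s(x_{s-1})>\delta\}\le3\kappa^2\left[\frac{K_0\kappa^5}{a}\,\log\frac{2\kappa r}{a\delta}\,\log(2k)\right]^n.$$

*Proof.* Let $\sigma=1/(8\kappa^2)$ and $\nu=\nu(\kappa^2r/(2a\delta))$. We assign a set of *children* to every time $t\ge0$.

For each $i\ge0$ with $2^i\le k$, put $e=t+2^i$. Let $\tau$ be the reference time of $[t,e)$ with floor $a\delta$, and put $Y_s=\Lambda(\tau,s)+a\delta$. In the block $[e,e+2^i)$, the children of $t$ are:

- the time $e$;
- the exceptional times;
- the times at which $\lfloor\log_{1+\sigma}Y_s\rfloor$ increases.

These blocks cover $(t,t+k]$. Whether $s$ is a child of $t$ is determined by $\mathcal X_s$.

By Proposition 3.3 and (6), each block contains at most $\nu$ exceptional times in expectation given $\mathcal X_t$. Suppose that $e\le s_0\le s$ and that $(s_0,s]$ contains no exceptional time. By (4) and (6),

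$$\Lambda(\tau,s)^2\le\kappa^2\left(Y_{s_0}^2+2\sigma Y_{s_0}\Lambda(\tau,s)\right).$$

Thus $\Lambda(\tau,s)\le(\kappa+\tfrac14)Y_{s_0}$ and $Y_s\le3\kappa Y_{s_0}$. The conditional expected number of children of $t$ is therefore at most

$$M=\log_2(2k)\,(1+\nu)\left(2+\frac{\log(3\kappa)}{\log(1+\sigma)}\right).$$

We have $M\ge2$, and $M$ is at most the bracket in the statement for a suitable absolute $K_0$.

Let generation $0$ consist of time $0$ and the times at which $\lfloor\Lambda(0,s)/r\rfloor$ increases. It has at most $1+\kappa^2/2$ members. Let generation $j$ consist of the children of generation $j-1$. Membership of $t$ in a generation is $\mathcal X_t$-measurable. Hence generations $0,\dots,n$ have at most $3\kappa^2M^n$ members in expectation.

By (3), it remains to show that they contain every $T\le k$ with $\lambda_T>a\delta$. Suppose that such a $T$ is missing. Let $t_0$ be the last time of generation $0$ before $T$, so $\Lambda(t_0,T)\le r$.

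For $j=1,\dots,n$, the time $T$ lies in a block of $t_{j-1}$ but is not a child of $t_{j-1}$. Let $t_j<T$ be the last child before $T$ in that block, and let $\tau_j$ be the block's reference time. The interval $(t_j,T]$ contains no child of $t_{j-1}$. Since $a\delta<\lambda_T$, it follows that $\tau_j$ is settled after $t_j$ and

$$\Lambda(t_j,T)\le\sigma\big(\Lambda(\tau_j,t_j)+a\delta\big)\le\sigma\Lambda(\tau_j,T).$$

Then $\tau_1,\dots,\tau_n,t_n$ is a chain of length $n+1$ satisfying the hypotheses of Lemma 3.2(iii). This is a contradiction. □

**Remark 3.7.** Random sampling is essential here. In the setting of Remark 2.1, an adversary can choose $\omega=x_{s-1}-2\delta$ for as long as this number is positive. This forces a number of violations of order $1/\delta$.

## 4 Examples and lower bounds

**Example 4.1.** In Example 4.2 of [14], the sets $C_\omega\subset\mathbb R^2$ are discs of radius $2$ with centers uniform on the unit circle. The sets $Q_\theta$ are discs of radius $4$ with centers uniform on the circle of radius $2$.

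At a boundary point $\bar x$ of $S$, almost every constraint holds strictly. Hence $V_0(x)\to0$ as $x\to\bar x$. Since

$$\mathcal F(x)\le\frac L2\,V_0(x)\operatorname{dist}^2(x,S),$$

linear regularity fails. However, (1) holds with $z=0$ and $r=\min\{1,2/\|A\|\}$. For steps as in (2), Corollary 3.5 gives $\operatorname{dist}(x_k,S_\varepsilon)\le\exp(-k^{1/2-o(1)})$ at any fixed confidence level and from every starting point. The same holds for any other distribution of the centers.

**Example 4.2.** Let $1\le d\le n$ and $\kappa^2>d$. By scaling, take $r=1$. Choose $\gamma\in(0,1)$ so small that

$$(d-1)\gamma<1,\qquad \frac{(1+\gamma)^2d}{1-(d-1)\gamma}\le\kappa^2.$$

There are unit vectors $v_1,\dots,v_d\in\mathbb R^n$ with $\langle v_i,v_j\rangle=-\gamma$ for $i\ne j$, because this Gram matrix is positive definite. Let every $Q_\theta$ be $\mathbb R^m$. Let every $C_\omega$ be either $\mathbb R^n$ or a half-space

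$$H_j(b)=\{x:\langle v_j,x\rangle\le b\},\qquad b\ge0.$$

Set

$$z=-\frac{v_1+\dots+v_d}{1-(d-1)\gamma},\qquad x_0=-\gamma z.$$

Then $\langle v_j,z\rangle=-1$ and $\langle v_j,x_0\rangle=\gamma$. Condition (1) holds, and $\|x_0-z\|\le\kappa$.

A step toward one of these half-spaces increases the violation of the others. If their sampling frequencies are widely separated, each rare step restarts the convergence of all the more frequent constraints. We quantify this for under-relaxed steps,

$$0<\underline\alpha\le\alpha_k\le\overline\alpha<1. \tag{12}$$

This includes the range $\overline\alpha<1/L$ used in [14].

**Lemma 4.3.** *In Example 4.2, assume (12). Fix $k\ge1$, $\ell\ge1$, $\Delta\ge\gamma e^{-\ell}$, and $b_j\ge0$ with $b_j+\Delta\le\gamma$. Suppose that $H_j(b_j)$ is sampled with probability $p_j>0$, where*

$$p_j\le\ell p_{j+1}\quad(j<d),\qquad kp_d\le\ell.$$

*Let $\mathcal G$ be the event that each $H_j(b)$ sampled up to time $k$ has $b=b_j$ or $b\ge b_j+\Delta$. Then, for every $\eta\in(0,1)$, with probability at least $\mathbf P(\mathcal G)-\eta$,*

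$$\min_{j\le d}\operatorname{dist}(x_k,H_j(b_j))>\exp(-K'\ell/\eta).$$

*The constant $K'>0$ depends only on $d,\gamma,N,\underline\alpha,\overline\alpha$.*

*Proof.* Say that an iteration *hits* $j$ if its batch contains $H_j(b_j)$. Put

$$y_j(s)=\min\{\Delta,\ \langle v_j,x_s\rangle-b_j\},\qquad c=\gamma\underline\alpha/N,\qquad \vartheta=1-\overline\alpha.$$

Initially $y_j(0)=\Delta$. At iteration $s$, each sampled $H_j(b)$ subtracts

$$\frac{\alpha_s}N\big(\langle v_j,x_{s-1}\rangle-b\big)_+$$

from $\langle v_j,x\rangle$. It adds $\gamma$ times this amount to $\langle v_i,x\rangle$ for each $i\ne j$. On $\mathcal G$, all the $y_j$ therefore stay positive up to time $k$, and:

- $y_j(s)\ge\vartheta y_j(s-1)$ always;
- $y_j(s)\ge y_j(s-1)$ if $s$ does not hit $j$;
- $y_i(s)\ge c\,y_j(s-1)$ for $i\ne j$ if $s$ hits $j$.

Let $T_j$ be the last iteration up to $k$ that hits some index at least $j$, or $0$ if there is none. Put $T_{d+1}=0$. Let $n_j$ count the hits of $j$ in $(T_{j+1},k]$. We claim that, on $\mathcal G$,

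$$y_i(T_{j+1})\ge B_j:=\Delta c^{d-j}\vartheta^{\,n_{j+1}+\dots+n_d}\qquad(i\le j).$$

This holds for $j=d$. If it holds for $j$, then $y_j\ge B_j\vartheta^{n_j}$ throughout $[T_{j+1},k]$. If $T_j=T_{j+1}$, the claim for $j-1$ is immediate. Otherwise $T_j$ hits $j$, and the third property gives $y_i(T_j)\ge cB_j\vartheta^{n_j}=B_{j-1}$ for $i<j$. This proves the claim, and also shows that

$$\min_j y_j(k)\ge\Delta c^{d-1}\vartheta^{\,n_1+\dots+n_d}.$$

We have $\mathbf En_d\le Nkp_d\le N\ell$. For $j<d$,

$$\mathbf En_j\le\sum_{s=1}^kNp_j(1-p_{j+1})^{k-s}\le N\ell.$$

By Markov's inequality, $\sum_jn_j\le dN\ell/\eta$ with probability at least $1-\eta$. The result follows from $\Delta\ge\gamma e^{-\ell}$ and $\ell/\eta\ge1$. □

**Theorem 4.4.** *Let $\kappa\ge1$ and $d=\min\{n,\lfloor\kappa^2\rfloor\}$, and suppose that $\kappa^2>d$. Fix $A$, $\beta$, $N$, $r$ and steps satisfying (12). Let $K'$ be the constant of Lemma 4.3. The following statements hold with problems satisfying (1) and $\|x_0-z\|\le\kappa r$.*

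*(i) For every $k\ge1$ and $0<\delta\le re^{-2K'}$, there is a problem for which*

$$\mathbf EV_\delta(x_k)\ge\frac12\min\left\{1,\ \frac1k\left(\frac{\log(r/\delta)}{2K'}\right)^d\right\}.$$

*(ii) There is a single problem, with at most countably many half-spaces, and a sequence $k_i\to\infty$ such that for every $\eta\in(0,1)$,*

$$\liminf_{i\to\infty}\ \mathbf P\left\{\operatorname{dist}(x_{k_i},S_{1/2})\ge r\exp\big(-K'k_i^{1/d}/\eta\big)\right\}\ge1-\eta.$$

*Proof.* We use Example 4.2 with $r=1$.

(i) Let $q\in[1/k,1]$ be the minimum in the statement, and put $\ell=(qk)^{1/d}\ge1$. Sample $H_j(0)$ with probability

$$p_j=\frac{q\,\ell^{1-j}}{\sum_{i=1}^d\ell^{1-i}},$$

and sample $\mathbb R^n$ with probability $1-q$. Lemma 4.3 applies with $b_j=0$, $\Delta=\gamma$, $\eta=1/2$ and $\mathbf P(\mathcal G)=1$. Since $e^{-2K'\ell}\ge\delta$, it gives $V_\delta(x_k)\ge q$ with probability at least $1/2$.

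(ii) Let $\ell_1=4d$, $\ell_{i+1}=\ell_i^{d+1}$ and $k_i=\ell_i^d$. For $i\ge1$ and $2\le j\le d$, sample $H_j(\gamma2^{-i})$ with probability $\ell_i^{1-j}$. These probabilities sum to at most $2(d-1)/\ell_1<1/2$. Give the remaining probability, which exceeds $1/2$, to $H_1(0)$.

Apply Lemma 4.3 with

$$k=k_i,\qquad \ell=\ell_i,\qquad b_1=0,\qquad b_2=\dots=b_d=\Delta=\gamma2^{-i}.$$

The event $\mathcal G$ fails only if some $H_j(\gamma2^{-i'})$ with $i'>i$ is sampled by time $k_i$. This has probability at most

$$\frac{2dNk_i}{\ell_{i+1}}=\frac{2dN}{\ell_i}\longrightarrow0.$$

With probability at least $1-\eta-o(1)$, we therefore have $V_\delta(x_{k_i})>1/2$ for $\delta=\exp(-K'\ell_i/\eta)$. Lemma 2.2 completes the proof. □

For steps satisfying both (2) and (12), part (i) shows that Theorem 3.4 has the correct worst-case order for small $\delta$, up to the factor $(1+\log k)^{D-1}$. Part (ii) shows that the exponent $1/d$ in Corollary 3.5 cannot be increased, even with constants that depend on the problem. The condition $\kappa^2>d$ excludes only $\kappa^2\in\{1,\dots,n\}$.

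## 5 Conclusion

Under Slater's condition and the step size rule (2), the random projection method approaches each chance-constrained solution set $S_\varepsilon$ at the rate $\exp(-k^{1/d-o(1)})$ in probability, where $d=\min\{n,\lfloor\kappa^2\rfloor\}$. This holds for arbitrary collections of sets and arbitrary sampling distributions. For under-relaxed steps and $\kappa^2>d$, the exponent is exact.

We have not determined the best power of $\log k$, or the exact exponent for unrelaxed projections. Problems without a Slater point, such as Example 4.1 of [14], are not covered.
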